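# Optimal compression schemes for concept classes induced by general discrete undirected graphical models: beyond the VC dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo and Li constructed labelled compression schemes of size equal to the VC dimension $d$ for the concept classes induced by three types of discrete undirected graphical models. We treat all graphs and all finite state spaces, and we go below $d$. Every induced class with $d\ge2$ has a proper labelled scheme of size $d-1$, and as a bound for all models this is optimal up to an additive constant. On a sample space of $N$ points, the least size of a labelled scheme is $(1-o(1))d$ if and only if $N/d\to\infty$. For the three types of Luo and Li, the least size of a proper labelled scheme is $(\gamma+o(1))d$ as the last variable acquires more states, where $\gamma=0.3288\ldots$. Finally, for every model the least size of a proper unlabelled scheme is exactly $d$.

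**Keywords:** Discrete undirected graphical models; VC dimension; proper sample compression; unlabelled sample compression

## 1. Introduction

A sample compression scheme (Littlestone & Warmuth, 1986) keeps a few points of a sample and recovers from them a hypothesis that agrees with the whole sample. It is labelled or unlabelled according to whether the kept points carry their labels. It is proper if the hypothesis always lies in the concept class.

Floyd and Warmuth (1995) asked whether every class of VC dimension $d$ has a scheme of size $O(d)$. The exponential bound of Moran and Yehudayoff (2016) has recently been replaced by polynomial bounds (Cai et al., 2026). For proper schemes the worst case is $2^{\Theta(d)}$ (Chernikov, 2026; Hanneke & Shaeiri, 2026).

For classes induced by discrete undirected graphical models (UGMs), the VC dimension was computed by Li and Yang (2018). Luo and Li (2023) gave improper labelled schemes of size $d$ for three types of models. Each type has two cliques, one of which has a single binary variable outside the other. They asked about general models and about unlabelled schemes.

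Some general results also apply. The induced class of an incomplete graph consists of the sign patterns of a $d$-dimensional space of functions, with the all-zero pattern removed (Lemma 2.1). It therefore inherits an unlabelled scheme of size $d$ from Ben-David and Litman (1998), and we claim no novelty for the mere existence of such a scheme. The schemes of size $d$ for oriented matroids of Chepoi et al. (2021) and Marc (2022) apply as well. They may output the removed pattern, so they need not be proper here.

The size $d$ is necessary for unlabelled schemes, but not for labelled ones. Half-planes have VC dimension three and compress to two labelled points (see Floyd & Warmuth, 1995). The class of all functions on two points compresses to one (Pálvölgyi & Tardos, 2020). Pairing points then gives an improper scheme of size $\lceil N/2\rceil$ on any $N$ points, which improves on $d$ only if $N<2d$.

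In this paper we show that the size $d$ is not optimal for any discrete UGM with $d\ge2$ (Theorem 3.2), and we determine exactly when it is asymptotically optimal (Theorem 3.4). For the models of Luo and Li we find the sharp constant for proper schemes, which is less than $1/3$ (Theorem 3.8). We also give optimal proper unlabelled schemes for all models (Theorem 4.1). Our schemes use no side information and no ordering of the kept points. Two of them choose the reconstruction function at random, a device used by Zhou et al. (2026) for general classes on finite domains.

Section 2 fixes the notation. Section 3 treats labelled schemes and Section 4 unlabelled ones. Section 5 discusses what remains open.

## 2. Preliminaries

Throughout, $[k]=\{0,\dots,k-1\}$, and $\log$ has base $2$.

### 2.1. Discrete UGMs

Let $G$ be a simple graph on $\{1,\dots,n\}$. Vertex $v$ carries a variable $X_v\in[k_v]$, where $k_v\ge2$. Put $\mathcal X=\prod_v[k_v]$ and $N=|\mathcal X|$. Let $L\subseteq\mathbb R^{\mathcal X}$ be spanned by the functions that depend only on the variables of one clique. The positive model $\mathscr P^+$ is the set of positive distributions $P$ on $\mathcal X$ with $\log P\in L$.

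### 2.2. Linear algebra of discrete UGMs

Write $\operatorname{supp}x=\{v:x_v\ne0\}$. Let $\Delta$ be the set of $\alpha\in\mathcal X$ whose support consists of pairwise adjacent vertices, and put
$$\varphi_\alpha(x)=\prod_{v\in\operatorname{supp}\alpha}\mathbb 1[x_v=\alpha_v].$$
The constant $1$ and the indicators of the nonzero values form a basis of the functions of one variable. Taking products shows that $\{\varphi_\alpha:\alpha\in\Delta\}$ is a basis of $L$. Set $r=\dim L=|\Delta|$. If $G$ is complete then $r=N$, and otherwise $3\le r<N$.

Give $L$ the standard inner product of $\mathbb R^{\mathcal X}$, and define $a_x\in L$ by $\langle a_x,f\rangle=f(x)$ for all $f\in L$. A set $B\subseteq\mathcal X$ is *independent* if the vectors $a_x$, $x\in B$, are linearly independent. Since $L$ contains the constants and separates points, any two points are independent.

### 2.3. Concept classes, VC dimension, sample compression schemes

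Let $\operatorname{sign}(z)$ be $1$ for $z\ge0$ and $0$ for $z<0$. The induced concept class is
$$\mathcal C=\{\operatorname{sign}\log(P/Q):P,Q\in\mathscr P^+\}.$$
Its VC dimension $d$ is the largest size of a set that is shattered, that is, on which $\mathcal C$ realizes all labellings. We write $\mathbf 0$ and $\mathbf 1$ for the constant labellings and $\mathbf 1_x$ for the indicator of $x$. The next lemma is essentially known (Li & Yang, 2018).

**Lemma 2.1.** *We have $\mathcal C=\{\operatorname{sign}f:f\in L\}\setminus\{\mathbf 0\}$, and $f$ may be taken to vanish nowhere. Every $\mathbf 1_x$ is a concept. If $G$ is incomplete then $d=r$, and if $G$ is complete then $d=N-1$.*

**Proof.** The function $\log(P/Q)$ lies in $L$ and cannot be negative everywhere. Conversely, let $f\in L$ with $\operatorname{sign}f\ne\mathbf 0$. After adding a small positive constant, $f$ vanishes nowhere. If $f>0$, take $P=Q$.

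Otherwise $f$ takes both signs. The Hamming distance $\delta_x$ from a point $x$ lies in $L$, so the distributions proportional to $2^{-t\delta_x}$ lie in $\mathscr P^+$. As $t\to\infty$ they tend to the point mass at $x$. Since $\mathscr P^+$ is connected, some $Q\in\mathscr P^+$ satisfies $\sum_xQ(x)2^{f(x)}=1$. Take $P=Q2^f$. Also $\mathbf 1_x=\operatorname{sign}(\frac12-\delta_x)$.

A nontrivial relation $\sum\lambda_xa_x=0$ excludes the labelling $\operatorname{sign}\lambda_x$, so shattered sets are independent. On an independent set $B\ne\mathcal X$, interpolation realizes every nonzero labelling, and $\mathbf 1_x$ with $x\notin B$ realizes the zero labelling. Finally, $\mathcal X$ is not shattered. ∎

A *sample* $s$ is a set of labelled points $(x,y)$ consistent with some concept. A *labelled scheme of size $k$* is a reconstruction function $h$ such that every sample $s$ has a subset $A$ with $|A|\le k$ for which $h(A)\in\{0,1\}^{\mathcal X}$ is consistent with $s$. We then say that $A$ *serves* $s$. The compression function selects such an $A$.

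In an *unlabelled* scheme, $h$ receives a subset of $\operatorname{dom}s$ instead. A scheme is *proper* if $h$ takes values in $\mathcal C$. Let $\ell(\mathcal C)$ be the least size of a labelled scheme, and $\ell_p(\mathcal C)$ the least size of a proper labelled scheme.

The *signed vector* of $(x,y)$ is $(2y-1)a_x$. By Lemma 2.1, for each sample $s$ the polyhedron
$$F(s)=\{f\in L:(2y-1)f(x)\ge1\text{ for all }(x,y)\in s\}$$
is nonempty.

We also use the standard scheme for singletons. Fix a cyclic order $x\mapsto x^+$ on $\mathcal X$. A nonempty sample with only zero labels has $\operatorname{dom}s\neq\mathcal X$, so it contains some $(x,0)$ with $x^+\notin\operatorname{dom}s$. All such samples are therefore served under the rule
$$h(\{(x,0)\})=\mathbf 1_{x^+}.\tag{1}$$

## 3. Labelled sample compression schemes

### 3.1. Proper schemes of size $d-1$ for general discrete UGMs

Making $r-1$ independent constraints of $F(s)$ tight gives a line, and their signed vectors orient this line. We show that the constraints can be chosen so that the positive end of the line is consistent with $s$.

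**Lemma 3.1.** *Let $b_1,\dots,b_m$ span $\mathbb R^r$, $r\ge2$, and suppose that some vector has positive inner product with all of them. For $J=\{j_1<\dots<j_{r-1}\}$ define $v_J$ by $\langle v_J,z\rangle=\det(b_{j_1},\dots,b_{j_{r-1}},z)$. Then there is a $J$ with $v_J\ne0$ such that, whenever $\langle b_j,f\rangle=1$ for all $j\in J$, we have $\langle b_i,f+tv_J\rangle>0$ for all $i$ and all large $t$.*

**Proof.** For $\eta\in\mathbb R^m$ let $F_\eta=\{f:\langle b_i,f\rangle\ge\eta_i\text{ for all }i\}$. This polyhedron is nonempty, unbounded and contains no line, so it has an unbounded edge. Choose $\eta$ outside finitely many hyperplanes, so that no $r+1$ constraints are tight simultaneously.

Each vertex then has exactly $r$ tight constraints $I=\{i_0<\dots<i_{r-1}\}$. Let $\epsilon(I)=\pm1$ be the sign of $\det(b_{i_0},\dots,b_{i_{r-1}})$. The edges at this vertex arise by releasing one constraint $i_p$. For $J=I\setminus\{i_p\}$, that edge leaves the vertex in the direction $\omega v_J$, where $\omega=(-1)^{r-1-p}\epsilon(I)$ is the sign of $\langle v_J,b_{i_p}\rangle$.

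Let $\operatorname{Van}(J)=\prod_{j<j'\text{ in }J}(j'-j)>0$. The $r\times r$ matrix with rows $(1,1,i_p,\dots,i_p^{r-2})$ has two equal columns. Expanding along the first gives
$$\sum_{p=0}^{r-1}(-1)^p\operatorname{Van}(I\setminus\{i_p\})=0.$$
Multiply by $(-1)^{r-1}\epsilon(I)$ and sum over all vertices. A bounded edge leaves its two ends in opposite directions, so its two terms cancel. Hence the sum of $\omega\operatorname{Van}(J)$ over the unbounded edges is zero. Some unbounded edge therefore has direction $+v_J$.

Let $\eta\to(1,\dots,1)$ along a sequence for which this $J$ is constant. We have $\langle b_i,v_J\rangle\ge0$ for all $i$, and the conclusion is clear when the inequality is strict. If $\langle b_i,v_J\rangle=0$, write $b_i=\sum_{j\in J}\lambda_jb_j$. Evaluating on the edge gives $\sum\lambda_j\eta_j\ge\eta_i$. In the limit, $\langle b_i,f+tv_J\rangle=\sum\lambda_j\ge1$. ∎

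**Theorem 3.2.** *For every discrete UGM with $d\ge2$, we have $\ell_p(\mathcal C)\le d-1$.*

**Proof.** Put $h(\emptyset)=\mathbf 1$ and adopt rule (1). It remains to serve the samples that contain a label $1$.

*Case (1): $G$ is incomplete.* Here $d=r\ge3$. Fix an orthonormal basis of $L$ and a linear order of $\mathcal X$. For every other labelled set $A$ with independent domain and $|A|\le r-1$, fix $f_A\in L$ with $f_A(x)=2y-1$ for all $(x,y)\in A$. Define $h$ as follows.

- If $|A|<r-1$, let $h(A)=\operatorname{sign}f_A$.
- If $|A|=r-1$, form $v_A$ from the signed vectors of $A$, in the fixed order, as in Lemma 3.1. Let $h(A)$ be the eventual value of $\operatorname{sign}(f_A+tv_A)$ as $t\to\infty$.

Whenever this gives $\mathbf 0$, output $\mathbf 1$ instead. Then $h$ is proper by Lemma 2.1.

Let $s$ contain a label $1$. If its signed vectors span $L$, Lemma 3.1 supplies $A\subseteq s$ of size $r-1\ge2$ whose hypothesis is consistent with $s$.

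If they have rank $r'<r$, take a minimal face of $F(s)$. It is the affine space obtained by making some $r'$ independent constraints $A\subseteq s$ tight. Thus $f_A\in F(s)$. If $r'=1$ then $A=s=\{(x,1)\}$, so rule (1) does not apply to $A$. In either situation the hypothesis takes the value $1$, so it was not replaced.

*Case (2): $G$ is complete.* Here $N\ge3$, and we need size $N-2$. Let $h(\{(x,y)\})$ equal $y$ everywhere except at $x^+$; this agrees with (1). For $2\le|A|\le N-2$, extend $A$ by the opposite label if $A$ has only one label, and arbitrarily if it has both. No output is $\mathbf 0$.

A sample with only ones is served by $\emptyset$. Suppose $s$ has both labels. If $|s|\le N-2$, keep $s$. If one label class has size between $2$ and $N-2$, keep that class. Two possibilities remain. If the classes have sizes $1$ and $N-1$, keep the predecessor of the exceptional point. If $N=3$ and both classes have size $1$, keep the point whose successor is the other. ∎

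**Proposition 3.3.** *For $n\geq2$ binary variables and no edges, $\ell(\mathcal C)\ge d-O(1)$. For $n=2$, $\ell(\mathcal C)=d-1$.*

**Proof.** Here $d=n+1$, and $\mathcal C\cup\{\mathbf 0\}$ is the class of Boolean threshold functions. Kahn et al. (1995, Section 4) proved that the logarithm of their number is $n^2-n\log n\pm O(n)$.

Distinct concepts, viewed as samples, need distinct compression sets. With $\ell=\ell(\mathcal C)\le n$, this gives
$$\log|\mathcal C|\le\ell\log(2eN/\ell)\le\ell(n-\log n)+O(n).$$
Hence $n-\ell=O(1)$. For $n=2$ there are $13$ concepts but only $9$ labelled sets of size at most one. ∎

### 3.2. When the VC dimension is asymptotically optimal

**Theorem 3.4.** *For every discrete UGM with $d\ge2$, the ratio $R=N/d$ satisfies*
$$1-\frac{10}{\sqrt{\log R}}\ \le\ \frac{\ell(\mathcal C)}{d}\ \le\ 1-\frac1{300\,R\log(4R)}.$$
*Consequently, along any sequence of such models, $\ell(\mathcal C)/d\to1$ if and only if $N/d\to\infty$.*

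The upper bound uses a simple form of the random-table argument of Zhou et al. (2026).

**Lemma 3.5.** *Draw the values $h(A)$ independently at random, for $A$ in some family $\mathcal A$. With positive probability, every sample $s$ satisfying*
$$\sum_{A\in\mathcal A,\ A\subseteq s}\Pr[A\text{ serves }s]\ge2N\tag{2}$$
*is served by some $A\in\mathcal A$.*

**Proof.** Each such sample fails with probability at most $e^{-2N}$, and there are at most $3^N$ samples. ∎

**Proof of the upper bound in Theorem 3.4.** Put $\lambda=\log(4R)\ge2$. If $d<300R\lambda$, apply Theorem 3.2. Otherwise set
$$p=\lfloor d/(16R)\rfloor,\qquad u=\lfloor p/(2\lambda)\rfloor,\qquad t=p+u.$$
Then $p\ge16\lambda\ge32$, $u\ge d/(128R\lambda)$, $t\le d/2$ and $d-u>3d/4>3$. We construct a scheme of size $d-u$.

*Samples with $|s|<3d/2$.* For $|A|<d-u$, define $h(A)$ to agree with $A$ and extend it as follows.

- If $|A|\le1$, then $h(A)$ is constant.
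- If $|A|\ge2$ and $A$ has one label, use the opposite label elsewhere.
- If $A$ has both labels, use a most frequent label of $A$ elsewhere.

A sample without two different labels is served by at most one point. Otherwise take its smaller label class, which has fewer than $3d/4$ points. If the class has at least two points, keep it. If it is a single point, keep it together with two other points, or keep $s$ when $|s|=2$.

*Samples with $|s|\ge3d/2$.* These exist only if $G$ is incomplete, so $r=d$. Let $f(A)$ be the point of least norm in $F(A)$ when that polyhedron is nonempty, and $0$ otherwise.

By the optimality conditions and Carathéodory's theorem, $f(s)$ is a nonnegative combination of the signed vectors of at most $d$ tight constraints. These are the usual support vectors. Enlarge them to a set $B\subseteq s$ of size $d$. Then $f(A')=f(s)$ whenever $B\subseteq A'\subseteq s$.

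For $|A|=d-u$, draw a uniformly random labelled set $T$ of $t$ points, and let $h(A)=\operatorname{sign}f(A\cup T)$. Consider the distinct sets $A=(B\setminus T_0)\cup S$, where $T_0\subseteq B$ has size $t$ and $S\subseteq s\setminus B$ has size $p$. Such an $A$ serves $s$ if $T=T_0$. The sum in (2) is therefore at least
$$\binom{|s|-d}{p}\frac{\binom dt}{2^t\binom Nt}\ge\Big(\frac d{2p}\Big)^p(4R)^{-t}\ge2^{p-u\lambda}\ge2^{p/2}.$$
Also $N<16R^2(p+1)\le2^{p/8}(p+1)$. As $p\ge32$, we get $2^{p/2}\ge2N$, and Lemma 3.5 applies. ∎

For the lower bound, let $G$ be incomplete, so that $d=|\Delta|$. We partition $\mathcal X$ into $d$ blocks, on each of which a threshold can be placed freely. We then show that almost all blocks can be made large.

A *literal* is a pair $(v,a)$ with $1\le a<k_v$. The literals of $x\in\mathcal X$ are the pairs $(v,x_v)$ with $v\in\operatorname{supp}x$. Fix a linear order of all literals. Scan the literals of $x$ in this order, and accept one if its vertex is adjacent to the vertices of all those accepted before. The accepted literals are those of a unique $\alpha\in\Delta$. Let $U_\alpha$ be the set of $x$ that lead to $\alpha$.

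Let $\Gamma(\alpha)$ be the set of vertices outside $\operatorname{supp}\alpha$ that have a non-neighbour in $\operatorname{supp}\alpha$. A literal $(v,a)$ with $v\in\Gamma(\alpha)$ is *blocked* by $\alpha$ if it comes after a literal of $\alpha$ whose vertex is not adjacent to $v$. Induction along the scan shows that $x\in U_\alpha$ exactly when $x$ has all the literals of $\alpha$ and its other literals are blocked by $\alpha$. Hence
$$|U_\alpha|=\prod_{v\in\Gamma(\alpha)}(1+\nu_v),\tag{3}$$
where $\nu_v$ counts the literals at $v$ blocked by $\alpha$.

The next lemma is in the spirit of the classical recursive lower bounds on the number of threshold functions (Muroga, 1971).

**Lemma 3.6.** *Let $\Delta'\subseteq\Delta$, and let $Y_\alpha\subseteq U_\alpha$ have size $K$ for each $\alpha\in\Delta'$. Then the functions $\operatorname{sign}f$, $f\in L$, give at least $(K+1)^{|\Delta'|}$ labellings of $\bigcup_{\alpha\in\Delta'}Y_\alpha$.*

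**Proof.** Order $\Delta$ lexicographically: $\alpha\prec\beta$ if the first literal belonging to exactly one of them belongs to $\beta$. Clearly $\varphi_\beta=1$ on $U_\beta$. If $\alpha\prec\beta$, then $\varphi_\beta=0$ on $U_\alpha$. Indeed, if $x\in U_\alpha$ had all the literals of $\beta$, the scan of $x$ would accept that first differing literal.

Start from the injective function $\sum_vx_v\prod_{u<v}k_u$, which lies in $L$. Go through $\alpha\in\Delta'$ in increasing order, adding a multiple $c\varphi_\alpha$ each time. For any prescribed number in $\{0,\dots,K\}$, an open interval of values of $c$ makes exactly that many points of $Y_\alpha$ positive and the rest negative. All but finitely many $c$ preserve injectivity. Later steps do not change the values on $Y_\alpha$. ∎

**Lemma 3.7.** *For every integer $j\ge1$, there is an order of the literals for which $D=\{\alpha\in\Delta:|U_\alpha|\le2^j\}$ has at most $(6j+8)d/\log R$ elements.*

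**Proof.** Put $W(\alpha)=\sum_{v\in\Gamma(\alpha)}\log k_v$. Write $\beta-v$ for $\beta$ with coordinate $v$ set to zero. By (3), $D$ contains $0$ and is closed under this operation.

*Step 1: for every order,*
$$|D|\log R\le\sum_{\alpha\in D}W(\alpha)+(j+1)d\log e.\tag{4}$$
Let $n_v(\alpha)$ count the elements of $D$ that agree with $\alpha$ outside $v$. The entropy of a uniform element of $D$ is at least the sum of the entropies of its coordinates, each conditioned on all the others. Thus $|D|\log|D|\ge\sum_{\alpha\in D}\sum_v\log n_v(\alpha)$. Since $|D|\le d$,
$$|D|\log R\le\sum_{\alpha\in D}\sum_v\log\frac{k_v}{n_v(\alpha)}.$$
The terms with $v\in\Gamma(\alpha)$ total at most $\sum_{\alpha\in D}W(\alpha)$.

If $v\notin\Gamma(\alpha)$, the whole line through $\alpha$ in direction $v$ lies in $\Delta$. Group these terms by lines. A line with $m\ge1$ points in $D$ contributes $m\log(k_v/m)\le(k_v-m)\log e$. Each of its $k_v-m$ other points $\beta$ satisfies $\beta\in\Delta\setminus D$ and $\beta-v\in D$. So (4) follows if each $\beta\in\Delta\setminus D$ has at most $j+1$ vertices $v$ with $\beta-v\in D$.

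Let $v_1,\dots,v_t$ be these vertices. For each $i$, some literal, at a vertex $u_i$ say, is blocked by $\beta$ but not by $\beta-v_i$. Then $(v_i,\beta_{v_i})$ is the earliest literal of $\beta$ whose vertex is not adjacent to $u_i$. Hence the $u_i$ are distinct. The literals chosen for $i\ge2$ remain blocked by $\beta-v_1$, so $2^{t-1}\le|U_{\beta-v_1}|\le2^j$. This proves (4).

*Step 2: a random order.* Order the literals by independent uniform times in $[0,1]$. Fix $\alpha$ with $W(\alpha)>0$. For each $v\in\Gamma(\alpha)$, fix a literal of $\alpha$ at a non-neighbour of $v$, and let $1-\theta_v$ be its time. Each $\theta_v$ is uniform on $[0,1]$.

Condition on the times of the literals of $\alpha$. The $\nu_v$ are then independent, and $\nu_v$ dominates a binomial variable with parameters $k_v-1$ and $\theta_v$. So the conditional mean of $1/(1+\nu_v)$ is at most
$$\int_0^1(1-\theta_vz)^{k_v-1}dz\le\int_0^1\frac{dz}{(1+\theta_v(k_v-1)z/2)^2}=\frac1{1+\theta_v(k_v-1)/2}\le k_v^{-\theta_v/2}.$$
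Put $Z=\sum_{v\in\Gamma(\alpha)}\theta_v\log k_v$. By (3) and Markov's inequality, the conditional probability that $\alpha\in D$ is at most $\min(1,2^{j-Z/2})$.

The integral of $\theta_v$ over an event of probability $\pi$ is at least $\pi^2/2$. For the event $\{Z\le z\}$ this gives $z\pi\ge W(\alpha)\pi^2/2$, that is, $\Pr[Z\le z]\le2z/W(\alpha)$. Therefore
$$\Pr[\alpha\in D]\le\int_0^1\Pr\big[Z\le2j+2\log(1/\xi)\big]\,d\xi\le\frac{4(j+\log e)}{W(\alpha)}.$$
Taking expectations in (4) gives $\mathbb E|D|\cdot\log R\le(4j+(j+5)\log e)d\le(6j+8)d$. ∎

**Proof of the lower bound in Theorem 3.4.** We may assume $\Lambda=\log R\ge100$, so $G$ is incomplete. Put $j=\lceil\sqrt\Lambda/2\rceil$ and $K=2^j$. Take the order given by Lemma 3.7, and let $d'=|\Delta\setminus D|>0$.

By Lemmas 3.6 and 2.1, some set of at most $Kd$ points is the domain of at least $(K+1)^{d'}-1\ge K^{d'}$ samples. These need distinct compression sets. With $\ell=\ell(\mathcal C)\le d$, we obtain
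$$K^{d'}\le\sum_{i\le\ell}2^i\binom{Kd}i\le(2K)^\ell(1+1/K)^{Kd}\le K^\ell(2e)^d.$$
Thus $\ell\ge d'-2.5\,d/j$, and
$$1-\frac\ell d\le\frac{6j+8}\Lambda+\frac{2.5}j\le\frac8{\sqrt\Lambda}+\frac{14}\Lambda\le\frac{10}{\sqrt\Lambda}.\qquad∎$$

### 3.3. The sharp constant for three types of discrete UGMs

After merging variables, each model of Luo and Li (2023) is a path $X_1-X_2-X_3$ on $[2]\times[q]\times[k]$. Here $k\ge2$ and $q\ge1$, where $q=1$ means that $X_2$ is absent. Their schemes have size $d=q(k+1)$. Since $N/d<2$, Theorem 3.4 already saves a constant fraction for all $q$ and $k$. We now find the best fraction for proper schemes when $k$ is large.

For $0<z<1$ define
$$\Phi(z)=1+4z+z^2,\qquad\psi(z)=\frac{4z+2z^2}{\Phi(z)},\qquad H(z)=\log\Phi(z)-\psi(z)\log z.$$
We have $\psi'>0$ and $H'=-\psi'\log z>0$. Direct evaluation shows that $H(z_0)=\log3$ for a unique $z_0$, which lies in $(0.114,0.115)$. Put $\gamma=\psi(z_0)=0.3288\ldots$.

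**Theorem 3.8.** *For these models, $\ell_p(\mathcal C)\ge\gamma qk-q$. For every $\varepsilon>0$ there is a $k_0$ such that $\ell_p(\mathcal C)\le(\gamma+\varepsilon)qk$ for all $k\ge k_0$ and all $q$. Hence $\ell_p(\mathcal C)/d\to\gamma$ as $k\to\infty$, uniformly in $q$.*

**Proof.** A *layer* is a set of points with fixed $x_2$. A *column* is a pair of points with fixed $(x_2,x_3)$. There are $M=qk$ columns.

A function lies in $L$ exactly when $f(1,x_2,x_3)-f(0,x_2,x_3)$ is constant on each layer. The concepts therefore arise as follows. In each layer, call one value of $X_1$ *upper* and the other *lower*. Give each column one of the patterns $00$, $01$, $11$, read as (lower, upper). Exclude $\mathbf 0$.

*Lower bound.* Let $1$ be upper in every layer. Consider the $3^{M-q}$ concepts of this form in which the first column of every layer is $01$. From each, form a sample by taking the upper point of each $00$ column, the lower point of each $11$ column, and both points of each $01$ column.

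No other concept is consistent with this sample, so a proper scheme needs $3^{M-q}$ distinct compression sets. In each column, such a set contains nothing, one of four labelled points, or the pair $01$. Hence
$$3^{M-q}\le\Phi(z_0)^Mz_0^{-\ell_p(\mathcal C)}.$$
Since $\Phi(z_0)=3z_0^\gamma$ and $z_0<1/3$, we get $\ell_p(\mathcal C)\ge\gamma M-q$.

*Upper bound.* Adopt rule (1). For every other sample $A$, draw $h(A)$ independently as follows.

- Choose the upper value of each layer uniformly, and choose $t\in[0,1]$ uniformly.
- A column met by $A$ receives $01$ if this agrees with $A$. Otherwise it receives a constant pattern that agrees with $A$, if there is one.
- The other columns independently receive $00$, $01$, $11$ with probabilities $\frac{1-t}2$, $t$, $\frac{1-t}2$.
- If this does not produce a concept consistent with $A$, output any concept that is.

Let $s$ contain a label $1$ and meet $m$ columns. If $m\le M/7$, keep all of $s$, which has fewer than $\gamma M$ points. So assume $m>M/7$, and fix the upper values of a concept consistent with $s$.

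Call a column *split* if $s$ contains both its points with pattern $01$. Call the other columns met by $s$ *plain*. Let their numbers be $m_1$ and $m_0$, respectively.

On a plain column, $s$ agrees with a constant pattern. Mark one point of $s$ in each plain column: a point contradicting $01$ if there is one, and otherwise the only point. Given the correct upper values, keeping the marked point makes that column correct. Likewise, keeping one or both points makes a split column correct.

Consider the sets $A\subseteq s$ made of $i$ marked points, one point from each of $j_1$ split columns, and both points of $j_2$ further split columns. Put $j_0=m-i-j_1-j_2$. There are
$$\binom{m_0}i\frac{2^{j_1}m_1!}{j_1!\,j_2!\,(m_1-j_1-j_2)!}$$
such sets. Provided that $|A|\geq2$, each serves $s$ with probability at least
$$2^{-q}\int_0^1\Big(\frac{1-t}2\Big)^{m_0-i}t^{m_1-j_1-j_2}dt=\frac{(m_0-i)!\,(m_1-j_1-j_2)!}{2^{q+m_0-i}(j_0+1)!}.$$
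Their contribution to (2) is thus at least
$$\frac{2^{-q}}{j_0+1}\cdot\frac{2^{i+j_1}\binom m{i,\,j_1,\,j_2,\,j_0}}{2^{m_0}\binom m{m_1}}.\tag{5}$$

Put $\mu=m_1/m$. Take $(i,j_1,j_2)=(\lfloor am\rfloor,\lfloor bm\rfloor,\lfloor cm\rfloor)$, where $a,b,c\ge0$, $a\le1-\mu$ and $b+c\le\mu$. Then $|A|\le(a+b+2c)M$. By Stirling's formula, the logarithm of (5) is $m\Theta-q+O(\log m)$, with an absolute implied constant, where
$$\Theta=\operatorname{Ent}(a,b,c,1-a-b-c)+a+b-\operatorname{Ent}(\mu,1-\mu)-(1-\mu)$$
and $\operatorname{Ent}$ is Shannon entropy. We choose $a,b,c$ according to $\mu$.

*Case (1): $1/6\le\mu\le5/6$.* Fix $z\in(z_0,0.115)$ with $\psi(z)\le\gamma+\varepsilon$. Take $a=b=2z/\Phi(z)$ and $c=z^2/\Phi(z)$. Then $a\le b+c<1/6$ and $a+b+2c=\psi(z)$. Since $\operatorname{Ent}(\mu,1-\mu)+1-\mu\le\log3$, we have $\Theta\ge H(z)-\log3>0$.

*Case (2): $\mu>5/6$.* Take $a=1-\mu$, $b=0.1$ and $c=0$. Then $a+b<0.27$ and $\Theta\ge0.1$.

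*Case (3): $\mu<1/6$.* Take $a=\rho(1-\mu)$, $b=\mu$ and $c=0$, where $\rho=0.25$ if $\mu\le0.1$ and $\rho=0.19$ otherwise. Then $a+b\le0.325<\gamma$ and
$$\Theta=\mu+(1-\mu)\big(\operatorname{Ent}(\rho,1-\rho)+\rho-1\big).$$
The last factor exceeds $0.06$ for $\rho=0.25$ and exceeds $-0.11$ for $\rho=0.19$. So $\Theta>0.001$.

In every case $|A|\le(\gamma+\varepsilon)M$, and $\Theta\ge\theta$ for some $\theta>0$ depending only on $\varepsilon$. The logarithm of (5) is at least $M(\theta/7-1/k)-O(\log M)$. Since $M\ge k$, for large $k$ this exceeds $\log(2N)=\log(4M)$, and also $|A|\ge2$. Lemma 3.5 completes the proof. ∎

**Remark 3.1.** Improper schemes cannot do much better. Counting the full samples in which $1$ is upper in every layer gives $3^M-1\le(1+4z+3z^2)^Mz^{-\ell(\mathcal C)}$ for $0<z<1$. At $z=0.1$ this yields $\ell(\mathcal C)\ge0.32\,qk-1$.

## 4. Unlabelled sample compression schemes

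The first part of the next proof recovers, in the realizable case, the theorem of Marc (2022). The second part removes the forbidden hypothesis $\mathbf 0$ without increasing the size. Rule (1) is not available, because labels are not kept.

**Theorem 4.1.** *For every discrete UGM, $\mathcal C$ has a proper unlabelled scheme of size $d$, and no unlabelled scheme of smaller size.*

**Proof.** The $2^d$ labellings of a shattered set of size $d$ need all $2^d$ of its subsets. This gives the lower bound. If $G$ is complete, keep the points labelled $0$ and label all others $1$. Assume from now on that $G$ is incomplete, so $d=r$.

*Step 1: recovering the labels.* For $w\in L$ and independent $B$, write the orthogonal projection of $w$ onto $\operatorname{span}\{a_x:x\in B\}$ as $\sum_{x\in B}c_x(B)a_x$. Choose $w$ positive on $\mathcal X$ so that all $c_x(B)$ are nonzero, and so that $w$ lies outside this span whenever $|B|<r$. These conditions exclude only finitely many proper subspaces.

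For $\sigma\in\{\pm1\}^B$ and $\tau>0$, the point of $\{f\in L:f|_B=\sigma\}$ nearest to $\tau w$ is
$$f_{B,\sigma}=\tau w+\sum_{x\in B}\big(c'_x(B,\sigma)-\tau c_x(B)\big)a_x,$$
where $c'_x(B,\sigma)$ does not depend on $\tau$. Fix $\tau$ so large that, for all $B$ and $\sigma$:

- the coefficient of $a_x$ has the sign of $-c_x(B)$;
- $\langle w,f_{B,\sigma}\rangle>0$ if $|B|<r$.

The second condition can be met because the coefficient of $\tau$ in this inner product is the squared distance from $w$ to the span. Write $f_B$ for $f_{B,\sigma}$ when each $\sigma_x$ is the sign of $-c_x(B)$.

Given a sample $s$, put $\sigma_x=2y-1$ for $(x,y)\in s$, and let $f$ be the point of $F(s)$ nearest to $\tau w$. The optimality conditions and Carathéodory's theorem give an independent $B\subseteq\operatorname{dom}s$ with
$$f|_B=\sigma|_B,\qquad f-\tau w=\sum_{x\in B}\lambda_x\sigma_xa_x,\qquad\lambda_x>0.$$
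Thus $f=f_{B,\sigma|_B}$, and the first condition shows that $f=f_B$.

Call an independent set $B$ *exceptional* if $|B|=r$ and all $c_x(B)>0$. If $B$ is not exceptional, then $f_B$ has a positive value, and we set $h(B)=\operatorname{sign}f_B\in\mathcal C$. If $B$ is exceptional, then $f_B=-1$ on a basis, and hence everywhere. It remains to serve the samples with only zero labels whose domain $U\ne\mathcal X$ contains an exceptional set.

*Step 2: reusing the exceptional sets.* Consider
$$\Pi=\Big\{\lambda\in\mathbb R_{\ge0}^{\mathcal X}:\sum_x\lambda_xa_x=w\Big\}.$$
It is bounded, because $\sum_x\lambda_x=\sum_xw(x)$. It contains the positive point $\lambda=w$, so it has dimension $N-r\ge1$. By the choice of $w$, every point of $\Pi$ has at least $r$ nonzero coordinates. So $\Pi$ is a simple polytope. The supports of its vertices are exactly the exceptional sets, and adjacent vertices have supports differing by one exchange. We identify vertices with their supports.

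The graph of $\Pi$ has a cycle that lies in no proper face, where an edge traversed both ways counts as a cycle. To see this, take faces $\Pi_1\subset\dots\subset\Pi_{N-r}=\Pi$ with $\dim\Pi_i=i$, and start with the edge $\Pi_1$. Suppose that a cycle in $\Pi_i$ affinely spans $\Pi_i$, and choose one of its edges. Since $\Pi$ is simple, this edge lies in a two-dimensional face of $\Pi_{i+1}$ that meets $\Pi_i$ only in the edge. Replace one traversal of the edge by the rest of the boundary of that face. The new cycle affinely spans $\Pi_{i+1}$.

Orient the final cycle. For a vertex $B$ on the cycle, let $B^*$ be its successor. For any other vertex, let $B^*$ be a neighbour closer to the cycle. Iterating $B\mapsto B^*$ from any vertex visits the whole cycle. Define $h(B)=\mathbf 1_x$, where $B^*\setminus B=\{x\}$.

For $U$ as above, the points of $\Pi$ supported in $U$ form a nonempty proper face. This face therefore has a vertex $B$ for which $B^*$ lies outside it. Then $B\subseteq U$ and $x\notin U$, so $h(B)$ vanishes on $U$. ∎

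## 5. Conclusion and discussion

For classes induced by discrete UGMs, the VC dimension is exactly the optimal size of an unlabelled scheme, even when the scheme must be proper. With labels, one point can be saved whenever $d\ge2$. A fixed fraction can be saved throughout a family of models exactly when $N/d$ stays bounded. For the models of Luo and Li (2023) with many states in the last variable, more than two thirds can be saved, and the constant for proper schemes is sharp.

Several questions remain. The two bounds of Theorem 3.4 approach $1$ at very different rates, and we do not know the true order of $d-\ell(\mathcal C)$. The upper bound of that theorem uses improper hypotheses, and we do not know whether a constant fraction can always be saved properly when $N/d$ is bounded. Finally, the schemes of Theorems 3.4 and 3.8 are obtained by random choice, and efficient constructions would be of interest.
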